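# Why Half Is All We Can Randomly Prune from a Bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for randomly pruned networks pay for sparsity with a widening factor that varies smoothly with the density. We show that a hidden layer much narrower than its input and output undergoes a phase transition instead. Let its incoming and outgoing weights survive with probabilities $p_1$ and $p_2$, and let the survivors be freely trainable. If $p_1+p_2>1$, all linear maps of rank $r$ on $\mathbb R^n$ are represented exactly at width $\Theta(r+\log n)$, and we determine the leading constant. If $p_1+p_2\le1$, even the all-ones matrix requires width $\Omega(\sqrt{n/\log n})$. For smaller widths $N$ we prove an Eckart–Young theorem for random masks, in which soft thresholding of singular values replaces truncation. In particular, the least squared error for a delocalized target $W$ of rank $r\ll N$ is
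$$(1+o(1))\,\frac{(1-p_1)(1-p_2)}{p_1p_2}\cdot\frac{\|W\|_*^2}{N}.$$
The lower bounds allow unbounded weights and any continuous activation function. As a consequence, balanced sparsity ratios are asymptotically optimal for sparse bottlenecks.

## 1 Introduction

A random mask costs almost nothing to draw, and networks trained within one are often competitive with carefully pruned networks (Liu et al., 2022). Gadhikar et al. (2023) explained this through expressiveness. An Erdős–Rényi (ER) network of density $p$ represents any target network if it is wider by a factor $1/\log(1/(1-p))$, up to logarithms.

Their construction first makes several copies of every input, so its first hidden layer is wider than the input. Many common components have the opposite shape. Factorized layers, low-rank adapters and the query–key product of an attention head all pass through a *bottleneck*. The lower bound of Gadhikar et al. does treat a narrow hidden layer, but with a single output. There the only obstacle to computing a neuron's pre-activation is that every input needs a path to the output, which happens at logarithmic width.

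What happens when the same neuron is needed at many outputs? More generally, what can a randomly pruned bottleneck compute?

Paths suggest that little changes. With $n$ inputs and $n$ outputs, all pairs are connected at width $O(\log n)$ for every fixed density. We show that this prediction has the right order at sparsity $0.49$ and fails at sparsity $0.5$, where polynomial width is needed. The reason is that, from sparsity one half on, a typical input neighborhood and a typical output neighborhood fit into the hidden layer without overlapping. The mask need not contain a disjoint pair. But weights that serve sufficiently many random neighborhoods can be extended to almost all neighborhoods, and these include disjoint pairs.

**Contributions**

1. We show that the expressiveness of ER bottlenecks has a phase transition at $p_1+p_2=1$.
2. Above the transition, we determine the width needed for exact representation up to a factor $1+o(1)$.
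3. At and below the transition, we determine the optimal approximation error in terms of the singular values of the target. The bounds match up to the factor $(1-p_1)(1-p_2)$ for every spectrum, and asymptotically when the width is much larger than the rank.
4. We derive the best layerwise sparsity ratios for a bottleneck, and show that a second hidden layer removes the transition.

### 1.1 Related Work

The closest work is that of Gadhikar et al. (2023). For a rank-one target with $n$ inputs and outputs, their results leave the required width between order $\log n$ and order $n\log n$ at every fixed density. Pham et al. (2026) prove universal approximation for masked one-hidden-layer networks when the target depends on few inputs, by finding a dense subnetwork. Le et al. (2021) show that optimal matrix factorization with prescribed supports is NP-hard in the worst case, and solve it for certain structured supports. We know of no earlier determination of the optimum for random supports.

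Our exact construction comes from gradient coding (Tandon et al., 2017; Ye & Abbe, 2018). With hidden neurons in the role of workers, the first assertion of Theorem 2.1(a) follows from the scheme of Jahani-Nezhad & Maddah-Ali (2021). Ye & Abbe already use random matrices for numerical stability. The converses in these papers require decoding from *every* set of workers of a given size, whereas our weights may be tailored to polynomially many sampled sets. Approximate gradient codes on random graphs were studied by Charles et al. (2017).

Our error formula equals the value of a convex problem that Cavazza et al. (2018) derived for dropout. In dropout the weights are chosen before the mask. Here they are chosen after it, and above the transition the formula fails.

The lower bound uses three known ideas: the disjointness operator from spectral proofs of Erdős–Ko–Rado theorems (Friedgut, 2008), the comparison of trace, Frobenius norm and rank (see Alon, 2009), and the counting of sign patterns (Warren, 1968; Goldberg & Jerrum, 1995). Related counting arguments bound the minrank of random graphs (Golovnev et al., 2018). One of our upper bounds uses Maurey's sampling argument (Pisier, 1981).

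## 2 Expressiveness of Random Bottlenecks

We reduce the question to masked matrix factorization and then treat the two sides of the transition. Complete proofs are in the appendix.

**ER Bottlenecks.** The source network is $f_S(x)=A\phi(Bx+\beta_1)+\beta_2$, with $d$ inputs, $N$ hidden neurons and $m$ outputs. Independently, each entry of $B$ is kept with probability $p_1\in(0,1)$ and each entry of $A$ with probability $p_2\in(0,1)$.

Let $I_i\subseteq[N]$ be the hidden neighbors of output $i$, and $J_j\subseteq[N]$ those of input $j$. A pair $(A,B)$ is *admissible* if each row $a_i$ of $A$ is supported on $I_i$ and each column $b_j$ of $B$ is supported on $J_j$. The mask *represents* $W\in\mathbb R^{m\times d}$ if $W=AB$ for an admissible pair. We write
$$\mathcal E(W)=\inf\{\|W-AB\|_F^2:\ (A,B)\text{ admissible}\}.$$

**From Networks to Matrices.** Let $x$ be uniform on a cube, scaled so that its coordinates have mean zero and variance one. For a square-integrable target $f_T$, put $W=\mathbb E[f_T(x)x^\top]$.

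For every continuous $\phi$ we have $\mathbb E[f_S(x)x^\top]=AB'$, where $B'=\mathbb E[\phi(Bx+\beta_1)x^\top]$. The pair $(A,B')$ is admissible, because a neuron is independent of the inputs that it does not read. Bessel's inequality therefore gives
$$\mathbb E\|f_S(x)-f_T(x)\|^2\ge\mathcal E(W),$$
and $f_S=f_T$ forces the mask to represent $W$. Thus our lower bounds also apply to nonlinear targets.

Conversely, ReLUs with large biases are affine on the cube. For ReLU sources and affine targets, the network problem and the matrix problem are therefore equivalent.

**Notation.** Let $W=\sum_{l=1}^r\sigma_lg_lh_l^\top$ be a singular value decomposition, with $r\ge1$ and all $\sigma_l>0$. The nuclear norm is $\|W\|_*=\sum_l\sigma_l$. Put $u_i=(\sqrt{\sigma_l}\,g_l(i))_l$ and $v_j=(\sqrt{\sigma_l}\,h_l(j))_l$, so that $W_{ij}=\langle u_i,v_j\rangle$.

We say that $W$ is in *general position* if all its $r\times r$ minors are nonzero. For a failure probability $\delta\in(0,1)$, set
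$$V=(N+r)^2\log(2mdN)+\log(1/\delta).$$
The letter $C$ denotes sufficiently large absolute constants. In asymptotic statements the densities are fixed unless stated otherwise.

### 2.1 Exact Representation above the Threshold

Exact representation is decided by the degrees of the inputs and outputs.

**Theorem 2.1 (Degree criterion).** *Let $0\le s,t\le N$ be integers.*

*(a) Suppose that $|I_i|\ge s$ and $|J_j|\ge t$ for all $i,j$. If $s+t\ge N+r$, the mask represents every $W$ of rank at most $r$. If $s+t\ge N+r+2\Delta+2$ for an integer $\Delta\ge1$, it does so with*
$$\|A\|_F^2+\|B\|_F^2\le 2(N/\Delta)\|W\|_*.$$

*(b) Let the $I_i$ and $J_j$ be independent uniform subsets of prescribed sizes, at most $s$ and $t$ respectively. Let $W$ have rank $r$ and be in general position. If $s+t<N+r$ and $\min(m,d)\ge CV$, then with probability at least $1-\delta$ the mask does not represent $W$.*

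*Proof Outline:* For (a), we split $\mathbb R^N$ into three orthogonal subspaces. One carries the signal. The rows of $A$ use the second to satisfy their masks, and the columns of $B$ use the third. For (b), a solution extends to most neighborhoods of sizes $s$ and $t$. Two of these share fewer than $r$ neurons, which cannot transmit rank $r$. See Appendix A.2.

The smallest value of $\|A\|_F^2+\|B\|_F^2$ without a mask is $2\|W\|_*$. Slack proportional to $N$ thus keeps the weight norm within a constant factor of the dense optimum.

For ER masks, let $m=d=n$ and $p_1+p_2>1$. Write $\mathrm{KL}$ for the relative entropy of Bernoulli distributions. Let $z_l(N)$ be the smallest $z\in[0,p_l]$ with $N\,\mathrm{KL}(z\|p_l)\le\log n$. Define $N^*$ as the unique positive solution of
$$z_1(N)+z_2(N)=1+r/N.$$

**Theorem 2.2 (Sharp width).** *Fix $p_1+p_2>1$ and $\epsilon\in(0,1)$. Let $m=d=n\to\infty$ and $1\le r=o(\sqrt{n/\log n})$.*

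- *If $N\ge(1+\epsilon)N^*$, then with probability $1-o(1)$ the mask represents all matrices of rank at most $r$.*
- *If $N\le(1-\epsilon)N^*$, then any given rank-$r$ matrix in general position is represented with probability $o(1)$.*

*Moreover, $N^*=\Theta(r+\log n)$, with*
$$N^*\sim\frac{r}{p_1+p_2-1}\ \text{ if } r\gg\log n,\qquad N^*\sim\frac{2\log n}{\log\frac1{4p(1-p)}}\ \text{ if } r\ll\log n,\ p_1=p_2=p.$$

*Proof Outline:* We apply Theorem 2.1(a) to the minimum degrees, and Theorem 2.1(b) to a submatrix formed by inputs and outputs of low degree. See Appendix A.3.

### 2.2 Approximation at and below the Threshold

Now let $p_1+p_2\le1$ and put
$$\lambda=\sqrt{\frac{p_1p_2}{(1-p_1)(1-p_2)}}\le1.$$
Define $\tau>0$ and $D_N(W)$ by
$$\sum_l(\sigma_l-\tau)_+=\lambda^2N\tau,\qquad D_N(W)=\sum_l\sigma_l\min(\sigma_l,\tau).$$
Let $X=\sum_l(\sigma_l-\tau)_+g_lh_l^\top$ be the soft-thresholded target, and let $r_\tau$ be its rank. Substitution gives
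$$D_N(W)=\|W-X\|_F^2+\frac{\|X\|_*^2}{\lambda^2N}.\tag{1}$$
This $X$ minimizes the right-hand side over all matrices (Cavazza et al., 2018), although we will not need that fact.

A target with one nonzero entry needs only one path, so a lower bound requires some delocalization. We measure it by
$$n(W)=\min_l\min\big(\|g_l\|_4^{-4},\|h_l\|_4^{-4}\big).$$
This is of order $\min(m,d)$ when the singular vectors are evenly spread.

**Theorem 2.3 (Eckart–Young theorem for ER masks).** *Let $p_1+p_2\le1$, let $W$ have rank $r$, and let $\epsilon\in(0,1)$.*

*(a) If $n(W)\ge C\epsilon^{-4}V$, then with probability at least $1-\delta$,*
$$\mathcal E(W)\ge(1-\epsilon)D_N(W).$$

*(b) There is a constant $C'$, depending only on $p_1,p_2$, such that for every $W$,*
$$\mathbb E\,\mathcal E(W)\le\min\Big\{\frac1{(1-p_1)(1-p_2)},\ 1+\frac{C'r_\tau}N\Big\}D_N(W).$$

*Proof Outline:* Given $B$, the best row of $A$ solves a least squares problem with $O((N+r)^2)$ parameters. Uniform convergence lets us replace the sampled neighborhoods by all possible neighborhoods without increasing the error, after discarding a small fraction.

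Since $p_1+p_2\le1$, the two neighborhood distributions have a coupling under which they are disjoint. The network's contribution vanishes under this coupling, while the target's does not. The coupling has maximal correlation $\lambda$ and the network has rank at most $N$, which converts this discrepancy into squared error.

The upper bounds average over neurons assigned to each singular direction. See Appendices A.4 and A.5.

**Corollary 2.4 (Optimal error).** *Fix $p_1+p_2\le1$. If $r=o(N)$ and $N^2\log(2mdN)=o(n(W))$, then in probability*
$$\mathcal E(W)\sim\frac{(1-p_1)(1-p_2)}{p_1p_2}\cdot\frac{\|W\|_*^2}{N}.$$

*Proof.* We have $\|W\|_*-r\tau\le\lambda^2N\tau\le\|W\|_*$. By (1), $D_N(W)$ lies between $\lambda^2N\tau^2$ and $(\lambda^2N+r)\tau^2$. Hence $D_N(W)\sim\|W\|_*^2/(\lambda^2N)$. By Theorem 2.3, the nonnegative variable $\mathcal E(W)/D_N(W)$ has mean at most $1+o(1)$ and exceeds $1-o(1)$ with probability $1-o(1)$. It therefore tends to one in probability. ∎

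**Theoretical Insights.** Take $m=d=n$, a target of fixed rank with $n(W)=\Omega(n)$, and $\log n\ll N\ll\sqrt{n/\log n}$. At uniform density $p$, our results give the limit in probability
$$\frac{N\,\mathcal E(W)}{\|W\|_*^2}\ \longrightarrow\ \begin{cases}\big((1-p)/p\big)^2,&p\le1/2,\\ 0,&p>1/2.\end{cases}$$
The normalized error jumps from one to zero at $p=1/2$. Flow preservation cannot detect this, since all input–output pairs are connected on both sides of the jump. One more layer removes the obstruction.

**Proposition 2.5 (Two hidden layers).** *Consider an ER network of density $p$ with layer widths $(d,N,N',m)$, where*
$$N'\ge\frac Cp\Big(r+\log\frac{2m}\delta\Big),\qquad N\ge\frac Cp\Big(N'+\frac1p\log\frac{2dN'}\delta\Big).$$
*With probability at least $1-\delta$, every matrix of rank at most $r$ is a product of three weight matrices respecting its masks.*

The proof is in Appendix A.6.

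## 3 Examples

**Copying One Neuron.** To compute the pre-activation $w^\top x$ at $n$ outputs, where $w\in\mathbb R^n$ has no zero entry, the mask must represent $\mathbf 1w^\top$. Rescaling columns turns this into the all-ones matrix, for which $n(W)=n$. For $p>1/2$, width $\Theta(\log n)$ is necessary and sufficient. For $p\le1/2$, Theorem 2.3(a) requires width $\Omega(\sqrt{n/\log n})$.

**Scaling Laws.** Let $W$ be $n\times n$ with $\sigma_l=l^{-\kappa}$ for a fixed $\kappa>1$, and $n(W)=\Omega(n)$. Let $\log n\ll N\ll\sqrt{n/\log n}$. A dense bottleneck has error $\Theta(N^{1-2\kappa})$. So does an ER bottleneck above the threshold, since it represents truncations of rank $\Omega(N)$.

At or below the threshold, truncate $W$ to rank $N$. This changes $\sqrt{\mathcal E(W)}$ by $o(N^{-1/2})$. For the truncation, $\lambda^2N\tau\to\zeta(\kappa)$ and $r_\tau=O(N^{1/\kappa})$. Theorem 2.3 gives
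$$\mathcal E(W)\sim\frac{\zeta(\kappa)^2}{\lambda^2N}.$$
Random pruning thus preserves the scaling exponent at every uniform sparsity below one half, and changes it from one half on.

**Sparsity Ratios.** Fix the expected number $\mu=p_1d+p_2m$ of weights per hidden neuron. The *balanced* rule of Gadhikar et al. (2023) sets $p_1d=p_2m$. The budget needed for $p_1+p_2>1$ depends on the allocation:

| Allocation | Required budget |
|---|---|
| Uniform | $\mu>(d+m)/2$ |
| Balanced | $\mu>2dm/(d+m)$ |
| Best possible | $\mu>\min(d,m)$ |

If $\mu<\min(d,m)$, every allocation is below the threshold. In the regime of Corollary 2.4, the best one maximizes $\lambda$. The maximum is interior, so the Lagrange condition gives
$$d\,p_1(1-p_1)=m\,p_2(1-p_2).$$
As $\mu/\min(d,m)\to0$, this becomes the balanced rule. Its error is then smaller than that of uniform pruning by the factor $(d+m)^2/(4dm)$.

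## 4 Conclusions

A randomly pruned bottleneck whose densities sum to more than one acts like a dense bottleneck of proportionally smaller width. Otherwise, for delocalized low-rank targets, no choice of weights is asymptotically better than averaging.

Our lower bounds cover widths and ranks up to order $\sqrt{n/\log n}$. We have not determined the width needed for exact representation below the threshold. For the all-ones matrix it lies between order $\sqrt{n/\log n}$ and the order $n\log n$ of the copy construction. Whether gradient descent finds the exact representations above the threshold is also open.

## A Appendix

### A.1 From Sampled Neighborhoods to All Neighborhoods

For a positive semidefinite matrix $G$ of order $N+r$, a vector $u\in\mathbb R^r$ and a set $I\subseteq[N]$, define
$$\rho_G(u,I)=\min\{(a,u)^\top G\,(a,u):\ a\in\mathbb R^N,\ \operatorname{supp}a\subseteq I\}.$$
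This is a least squares problem, so the minimum is attained. It is homogeneous of degree two in $u$.

**Lemma A.1.** *Fix $u_1,\dots,u_m\in\mathbb R^r$, a probability vector $w$ and $\eta\in(0,1)$, with $1/\sum_iw_i^2\ge C\eta^{-2}V$. Let $I_1,\dots,I_m$ be independent copies of any random set $I\subseteq[N]$. With probability at least $1-\delta/2$, simultaneously for all $G\succeq0$ and $z\in\mathbb R$,*
$$\Big|\sum_iw_i\Big(\mathbf 1\{\rho_G(u_i,I_i)\le z\}-\mathbb P\big(\rho_G(u_i,I)\le z\big)\Big)\Big|\le\eta.$$

**Proof.** The pairs $(i,I)$ form a finite set, and $\rho_{G+c\,\mathrm{Id}}\downarrow\rho_G$ as $c\downarrow0$. Increasing $z$ slightly and then taking $c$ small therefore leaves the set $\{(i,I):\rho_G(u_i,I)\le z\}$ unchanged. So we may assume $G\succ0$.

Let the index $0$ denote the last $r$ coordinates. By the Schur complement formula, $\rho_G(u,I)\le z$ is equivalent to
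$$\det\begin{pmatrix}G_{II}&G_{I0}u\\u^\top G_{0I}&u^\top G_{00}u\end{pmatrix}-z\det G_{II}\le0.$$
The left-hand side is a polynomial in $(G,z)$ of degree at most $N+1$, in at most $(N+r)^2$ variables.

By Warren's theorem, $m$ real polynomials of degree at most $q$ in $v$ variables have at most $(8eqm)^v$ sign patterns in $\{-,0,+\}^m$ (see Goldberg & Jerrum, 1995). On any sample, the indicators thus form at most $P=(8e(N+1)m)^{(N+r)^2}$ different vectors.

Symmetrization and the sub-Gaussian maximal inequality bound the expected supremum by $2(2\log(2P)\sum_iw_i^2)^{1/2}$. Changing $I_i$ changes the supremum by at most $w_i$. By McDiarmid's inequality, it exceeds its mean by more than $(\frac12\log(2/\delta)\sum_iw_i^2)^{1/2}$ with probability at most $\delta/2$. The two terms sum to at most $\eta$. ∎

The lemma applies equally to the $d$ input neighborhoods.

### A.2 Proof of the Degree Criterion

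**Part (a).** If the rank of $W$ is below $r$, pad $u_i$ and $v_j$ with zeros. Let $Q$ be a Haar-distributed orthogonal matrix of order $N$. Split its rows into blocks $Q_0,Q_1,Q_2$ of sizes $r$, $N-t$ and $t-r$. Almost surely every square submatrix of $Q$ is invertible. Since $|I_i|\ge r+N-t$ and $|J_j|\ge t$, we can solve
$$Q_0a_i=u_i,\quad Q_1a_i=0,\qquad Q_0b_j=v_j,\quad Q_2b_j=0$$
with $a_i$ supported on $I_i$ and $b_j$ supported on $J_j$. Then
$$\langle a_i,b_j\rangle=\langle Qa_i,Qb_j\rangle=\langle u_i,v_j\rangle=W_{ij}.$$

For the norm bound, use block sizes $r$, $N-t+\Delta+1$ and $t-r-\Delta-1$, and take the solutions of least norm. Each system has a $k\times q$ submatrix $F$ of $Q$ as its matrix, with $q\ge k+\Delta+1$. Its solution for the right-hand side $y$ has squared norm $y^\top(FF^\top)^{-1}y$.

In distribution, $F=(\Gamma\Gamma^\top)^{-1/2}\Gamma_1$, where $\Gamma=(\Gamma_1\ \Gamma_2)$ is a $k\times N$ standard Gaussian matrix and $\Gamma_1$ has $q$ columns. The inverse Wishart mean is $\mathbb E(\Gamma_1\Gamma_1^\top)^{-1}=\mathrm{Id}/(q-k-1)$. Hence
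$$\mathbb E\operatorname{tr}(FF^\top)^{-1}=k+\mathbb E\operatorname{tr}\big[\Gamma_2\Gamma_2^\top(\Gamma_1\Gamma_1^\top)^{-1}\big]=k\,\frac{N-k-1}{q-k-1}.$$
By rotational invariance, $\mathbb E(FF^\top)^{-1}\preceq(N/\Delta)\,\mathrm{Id}$. Since $\sum_i\|u_i\|^2=\sum_j\|v_j\|^2=\|W\|_*$, the norm bound holds in expectation, and hence for some $Q$.

**Part (b).** Enlarging neighborhoods preserves representability. By adding uniformly random elements, we may assume that the $I_i$ and $J_j$ are independent copies of uniform sets $I$ and $J$ of sizes exactly $s$ and $t$.

Apply Lemma A.1 with uniform weights and $\eta=1/8$ to the vectors $u_i$, and again to the vectors $-v_j$. Both conclusions hold with probability at least $1-\delta$. Suppose that they hold and that $W=AB$ for an admissible pair.

Let $U$ be the span of the vectors $(a_i,u_i)$. Every $(b_j,-v_j)$ lies in $U^\perp$. Define subspaces of $\mathbb R^r$ by
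$$\Phi(I)=\{u:(a,u)\in U\text{ for some }a\text{ supported on }I\},$$
$$\Psi(J)=\{v:(b,-v)\in U^\perp\text{ for some }b\text{ supported on }J\}.$$
If $G$ is the orthogonal projection onto $U^\perp$, then $u\in\Phi(I)$ exactly when $\rho_G(u,I)=0$. Since $u_i\in\Phi(I_i)$ for all $i$, the lemma gives
$$\frac1m\sum_i\mathbb P\big(u_i\notin\Phi(I)\big)\le\frac18.$$
By general position, a proper subspace contains at most $r-1\le m/2$ of the $u_i$. Thus $\mathbb P(\Phi(I)\ne\mathbb R^r)\le1/4$. In the same way, $\mathbb P(\Psi(J)\ne\mathbb R^r)\le1/4$.

Now order $[N]$ uniformly at random. Let $I$ be its first $s$ elements and $J$ its last $t$ elements. Then $|I\cap J|<r$, and for some ordering $\Phi(I)=\Psi(J)=\mathbb R^r$.

For the standard basis vectors $e_l$, choose $(a'_l,e_l)\in U$ and $(b'_l,-e_l)\in U^\perp$, with $a'_l$ supported on $I$ and $b'_l$ on $J$. The matrix $(\langle a'_l,b'_{l'}\rangle)_{l,l'}$ is the identity of order $r$. Its rank is also at most $|I\cap J|<r$, a contradiction. ∎

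### A.3 Proof of the Sharp Width

Put $\gamma=p_1+p_2-1$. Each $z_l(N)$ is continuous and nondecreasing, with limit $p_l$. So $z_1(N)+z_2(N)-1-r/N$ increases strictly from $-\infty$ to $\gamma$, and $N^*$ is well defined.

From now on write $z_l=z_l(N^*)$. Since $z_1+z_2>1$, we have $z_1>1-p_2$ and $z_2>1-p_1$. Both are positive, so
$$N^*\,\mathrm{KL}(z_l\|p_l)=\log n\qquad(l=1,2).\tag{2}$$
This gives $N^*=\Omega(\log n)$. By Pinsker's inequality it also gives
$$\gamma-\sqrt{2\log n/N^*}\le r/N^*\le\gamma.$$
Hence $N^*=\Theta(r+\log n)$, and $N^*\sim r/\gamma$ when $r\gg\log n$. If $r\ll\log n$ and $p_1=p_2$, then $z_l\to1/2$, and (2) yields the other formula.

**Sufficiency.** Let $N\ge(1+\epsilon)N^*$. By the Chernoff bound and (2), each event $|J_j|\le z_1N$ or $|I_i|\le z_2N$ has probability at most $n^{-1-\epsilon}$. With probability $1-o(1)$ none occurs. The two minimum degrees then sum to at least $(z_1+z_2)N\ge N+r$, so Theorem 2.1(a) applies.

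**Necessity.** Adding hidden neurons preserves representability, so take $N=\lfloor(1-\epsilon)N^*\rfloor$.

If $r\le\log^2n$, set $t=\lfloor z_1N\rfloor$ and $s=\lfloor z_2N\rfloor$. Then $s+t\le N+rN/N^*<N+r$. The standard binomial estimate gives
$$\mathbb P(|J_j|=t)\ge\frac{e^{-N\,\mathrm{KL}(t/N\|p_1)}}{N+1}=\Omega\Big(\frac{n^{\epsilon-1}}{N}\Big).$$
Here rounding costs only a constant factor, because $z_1$ stays away from $0$ and $1$. Since $N=O(\log^2n)$, with probability $1-o(1)$ at least $n^{\epsilon/2}$ inputs have degree at most $t$. The same holds for the outputs and $s$.

If $r>\log^2n$, set $t=\lfloor p_1N+N^{2/3}\rfloor$ and $s=\lfloor p_2N+N^{2/3}\rfloor$. Since $N^*\sim r/\gamma$, again $s+t<N+r$ for large $n$. With probability $1-o(1)$, at least $n/2$ inputs have degree at most $t$ and at least $n/2$ outputs have degree at most $s$.

In either case, condition on all degrees and restrict $W$ to these inputs and outputs. The submatrix has rank $r$ and is in general position. Both of its dimensions are $\omega((N+r)^2\log n)$. Its neighborhoods are independent and uniform given their sizes. Theorem 2.1(b) with $\delta=1/n$ completes the proof. ∎

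### A.4 Lower Bound on the Approximation Error

We prove Theorem 2.3(a). Delete any zero rows and columns of $W$, which cannot increase the error. Put $\eta=(\epsilon/8)^2$ and
$$o_l=\min(1,\sigma_l/\tau),\qquad O=\sum_lo_lg_lh_l^\top,\qquad\Lambda=\sum_l\sigma_lo_l.$$
The definition of $\tau$ and (1) give
$$W=X+\tau O,\qquad D_N(W)=\tau\Lambda,\qquad\|O\|_F^2+\lambda^2N=\Lambda/\tau.\tag{3}$$
Define positive probability vectors by
$$w_i=\frac1\Lambda\sum_l\sigma_lo_l\,g_l(i)^2,\qquad w'_j=\frac1\Lambda\sum_l\sigma_lo_l\,h_l(j)^2.$$
By convexity, their squared Euclidean norms are at most $1/n(W)$.

Apply Lemma A.1 to the vectors $u_i/\sqrt{w_i}$ with weights $w$, and to $-v_j/\sqrt{w'_j}$ with weights $w'$. Both conclusions hold with probability at least $1-\delta$. Fix such a mask and any admissible pair $(A,B)$. Below, $I$ and $J$ are fresh random subsets of $[N]$ with densities $p_2$ and $p_1$.

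**Step 1: Truncation.** We claim that for every $G\succeq0$ there is a function $\theta(i,I)\in[0,1]$ with
$$\sum_iw_i\,\mathbb E\,\theta(i,I)^2=1-\eta,\qquad\sum_i\mathbb E\big[\theta(i,I)^2\rho_G(u_i,I)\big]\le\sum_i\rho_G(u_i,I_i).\tag{4}$$
Draw $i$ from $w$, independently of $I$. Set $Y=\rho_G(u_i,I)/w_i$ and $\hat Y=\rho_G(u_i,I_i)/w_i$. Let $z_0$ be the least $z$ with $\mathbb P(Y\le z)\ge1-\eta$.

Take $\theta=1$ on $\{Y<z_0\}$ and $\theta=0$ on $\{Y>z_0\}$. On $\{Y=z_0\}$, take the constant that makes $\mathbb E\theta^2=1-\eta$. For $0\le z<z_0$, the lemma gives
$$\mathbb E\big[\theta^2\mathbf 1\{Y>z\}\big]=\mathbb P(Y>z)-\eta\le\mathbb P(\hat Y>z).$$
For $z\ge z_0$ the left-hand side vanishes. Integrating over $z\ge0$ proves (4). The same claim holds on the input side, with a function $\theta'(j,J)$.

**Step 2: Extension to all neighborhoods.** Put $\tilde a_i=(a_i,u_i)$ and $\tilde b_j=(b_j,-v_j)$. For $G=\sum_j\tilde b_j\tilde b_j^\top$,
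$$\|AB-W\|_F^2=\sum_{i,j}\langle\tilde a_i,\tilde b_j\rangle^2\ge\sum_i\rho_G(u_i,I_i).$$
Take $\theta$ from (4), and multiply a minimizer in $\rho_G(u_i,I)$ by $\theta(i,I)$. This gives vectors $\tilde a(i,I)=(a(i,I),\theta(i,I)u_i)$, with $a(i,I)$ supported on $I$, such that
$$\sum_{i,j}\mathbb E\langle\tilde a(i,I),\tilde b_j\rangle^2\le\|AB-W\|_F^2.$$
Repeat the argument on the input side with $G=\sum_i\mathbb E\,\tilde a(i,I)\tilde a(i,I)^\top$. We obtain $\theta'$ and vectors $b(j,J)$ supported on $J$ such that, for independent $I$ and $J$,
$$\sum_{i,j}\mathbb E\Big(\langle a(i,I),b(j,J)\rangle-\theta(i,I)W_{ij}\theta'(j,J)\Big)^2\le\|AB-W\|_F^2.\tag{5}$$

Let $\mathcal H$ be the space of functions of $(i,I)$, with inner product $\sum_i\mathbb E[f(i,I)f'(i,I)]$. Write $\mathcal H=\mathcal H_0\oplus\mathcal H_1$, where $\mathcal H_0\cong\mathbb R^m$ consists of the functions that do not depend on $I$, and $\mathcal H_1$ is its orthogonal complement. Define $\mathcal H'=\mathcal H'_0\oplus\mathcal H'_1$ in the same way for $(j,J)$.

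We regard $m\times d$ matrices as operators $\mathcal H'\to\mathcal H$ that vanish on $\mathcal H'_1$, and $\theta,\theta'$ as multiplication operators. Let $a^k\in\mathcal H$ and $b^k\in\mathcal H'$ be the $k$th coordinates of $a(i,I)$ and $b(j,J)$. Define
$$Mf=\sum_{k=1}^N\langle b^k,f\rangle\,a^k.$$
The left-hand side of (5) is the squared Hilbert–Schmidt norm $\|M-\theta W\theta'\|_{\rm HS}^2$.

**Step 3: A test operator.** Couple $I$ and $J$ as follows. Independently, each neuron lies only in $I$ with probability $p_2$, only in $J$ with probability $p_1$, and in neither otherwise. This is possible because $p_1+p_2\le1$.

Let $(Kf)(I)=\mathbb E[f(J)\mid I]$ under this coupling. The indicators of $k\in I$ and $k\in J$ have correlation $-\lambda$. Hence $K$ sends a product of $q$ distinct standardized indicators for $J$ to $(-\lambda)^q$ times the corresponding product for $I$. These products form orthonormal bases, and $\|O\|_{\rm op}\le1$. It follows that
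$$O\otimes K=O+K_1,$$
where $K_1$ vanishes on $\mathcal H'_0$, maps into $\mathcal H_1$, and satisfies $\|K_1\|_{\rm op}\le\lambda$.

The coupled sets are disjoint, so
$$\langle M,O\otimes K\rangle_{\rm HS}=\sum_{i,j}O_{ij}\,\mathbb E_{\rm coupled}\langle a(i,I),b(j,J)\rangle=0.$$
Let $\Pi$ be the orthogonal projection onto the span of the $\mathcal H_1$-components of $a^1,\dots,a^N$. Set $T=O+\Pi K_1$. We have $\langle a^k,\Pi K_1b^k\rangle=\langle a^k,K_1b^k\rangle$ for each $k$, and $\Pi$ has rank at most $N$. As $T$ is block diagonal, (3) gives
$$\langle M,T\rangle_{\rm HS}=0,\qquad\|T\|_{\rm op}\le1,\qquad\|T\|_{\rm HS}^2\le\|O\|_F^2+\lambda^2N=\Lambda/\tau.\tag{6}$$
Also $Th_l=o_lg_l$ and $T^*g_l=o_lh_l$.

**Step 4: The truncated target correlates with $T$.** Put $\alpha=1-\theta$ and $\alpha'=1-\theta'$. Since $\alpha^2\le\alpha\le1-\theta^2$, equation (4) and the definition of $w$ give
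$$\sum_l\sigma_lo_l\|\alpha g_l\|^2\le\sum_l\sigma_lo_l\langle\alpha g_l,g_l\rangle\le\eta\Lambda.\tag{7}$$
The same holds for $\alpha'$ and $h_l$. Expanding $\theta W\theta'=(1-\alpha)W(1-\alpha')$, we obtain
$$\langle\theta W\theta',T\rangle_{\rm HS}\ge\Lambda-2\eta\Lambda-|\langle\alpha W\alpha',T\rangle_{\rm HS}|.$$
In the last term, split $W=X+\tau O$. Since $(\sigma_l-\tau)_+\le\sigma_lo_l$, Cauchy–Schwarz and (7) give
$$|\langle\alpha X\alpha',T\rangle_{\rm HS}|\le\sum_l\sigma_lo_l\|\alpha g_l\|\,\|\alpha'h_l\|\le\eta\Lambda.$$
Since $o_l\le\sigma_l/\tau$, we have $\|\alpha O\|_{\rm HS}^2=\sum_lo_l^2\|\alpha g_l\|^2\le\eta\Lambda/\tau$. Hence
$$\tau|\langle\alpha O\alpha',T\rangle_{\rm HS}|\le\tau\|\alpha O\|_{\rm HS}\|T\|_{\rm HS}\le\sqrt\eta\,\Lambda.$$
Altogether, $\langle\theta W\theta',T\rangle_{\rm HS}\ge(1-4\sqrt\eta)\Lambda$. With (5) and (6), this yields
$$\|AB-W\|_F^2\ge\frac{\langle\theta W\theta'-M,T\rangle_{\rm HS}^2}{\|T\|_{\rm HS}^2}\ge(1-4\sqrt\eta)^2\,\tau\Lambda\ge(1-\epsilon)D_N(W).$$
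The admissible pair was arbitrary, which proves the claim. ∎

### A.5 Upper Bounds on the Approximation Error

We prove Theorem 2.3(b). Write $\xi_l=(\sigma_l-\tau)_+$ and $\nu=\|X\|_*$. Both constructions below satisfy $\mathbb E[AB]=X$, so
$$\mathbb E\|W-AB\|_F^2=\|W-X\|_F^2+\mathbb E\|AB-X\|_F^2.$$

**First bound.** Assign each neuron $k$ an independent label $l$, with probability $\xi_l/\nu$. Set
$$A_{ik}=\frac{\nu\,g_l(i)}{Np_2}\mathbf 1\{k\in I_i\},\qquad B_{kj}=\frac{h_l(j)}{p_1}\mathbf 1\{k\in J_j\}.$$
Then $AB$ is a sum of $N$ independent matrices. Each has mean $X/N$ and expected squared norm $\nu^2/(N^2p_1p_2)$. Thus $\mathbb E\|AB-X\|_F^2\le\nu^2/(Np_1p_2)$. Comparison with (1) proves the first bound.

**Second bound.** If $r_\tau>N/2$, the second bound follows from the first. Otherwise, give each $l$ with $\xi_l>0$ its own block of $N_l=\lceil(N-r_\tau)\xi_l/\nu\rceil$ neurons. These sizes sum to at most $N$.

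Consider a block of size $L=N_l$. Let $s$, $t$ and $c$ count its elements in $I_i$, $J_j$ and $I_i\cap J_j$, respectively. Put
$$\pi=\mathbb P(st>0)=\big(1-(1-p_1)^L\big)\big(1-(1-p_2)^L\big).$$
On the surviving edges of the block, set $A_{ik}=\xi_lg_l(i)L/(\pi s)$ and $B_{kj}=h_l(j)/t$. The block contributes $\xi_lg_l(i)h_l(j)R$ to entry $(i,j)$, where $R=Lc/(\pi st)$ if $st>0$ and $R=0$ otherwise.

Given $s$ and $t$, the variable $c$ is hypergeometric with mean $st/L$. For $L\ge2$, its variance is $st(L-s)(L-t)/(L^2(L-1))$. Therefore $\mathbb ER=1$ and
$$\operatorname{Var}R=\frac1\pi-1+\frac{\mathbb E[(L-s)/s;\,s>0]\;\mathbb E[(L-t)/t;\,t>0]}{\pi^2(L-1)}.$$
For $s\sim\mathrm{Bin}(L,p)$, shifting the index in the binomial sum gives
$$\mathbb E\frac{L-s}{s+1}\le\frac{1-p}p,\qquad\mathbb E\frac1{(s+1)(s+2)}\le\frac1{p^2L^2}.$$
Since $\frac1s\le\frac1{s+1}+\frac3{(s+1)(s+2)}$ for $s\ge1$, it follows that
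$$\mathbb E\Big[\frac{L-s}s;\,s>0\Big]\le\frac{1-p}p+\frac3{p^2L}.$$
As $1-\pi$ decays exponentially in $L$, we get $\operatorname{Var}R\le1/(\lambda^2L)+C''/L^2$, with $C''$ depending only on the densities. Enlarging $C''$ covers $L=1$.

Different blocks are independent, and $\xi_l/N_l\le\nu/(N-r_\tau)$. Hence
$$\mathbb E\|AB-X\|_F^2\le\frac{\nu^2}{\lambda^2(N-r_\tau)}+\frac{C''r_\tau\nu^2}{(N-r_\tau)^2}\le\Big(1+\frac{C'r_\tau}N\Big)\frac{\nu^2}{\lambda^2N}.$$
Comparison with (1) completes the proof. ∎

### A.6 Representing Low-Rank Targets with Two Hidden Layers

We prove Proposition 2.5. Here $J_j\subseteq[N]$ and $I_i\subseteq[N']$. By Chernoff bounds, with probability at least $1-\delta/2$, all $i$ and $j$ satisfy
$$|I_i|\ge r,\qquad|J_j|\ge N'+p^{-1}\log(2dN'/\delta).$$
Condition on such outer masks.

For each $j$, greedily match the $N'$ neurons of the second hidden layer to distinct neighbors in $J_j$. Each step fails with probability at most $(1-p)^{|J_j|-N'}\le\delta/(2dN')$. So all $d$ matchings exist with probability at least $1-\delta/2$.

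Each matching shows that some $N'\times N'$ minor of the middle weight matrix $M$, with columns in $J_j$, is a nonzero polynomial in the surviving weights. Choose these weights so that all $d$ minors are nonzero.

Let $F$ be an $N'\times r$ Vandermonde matrix with distinct nodes, so that any $r$ of its rows are independent. Given $W_{ij}=\langle u_i,v_j\rangle$, solve $Mb_j=Fv_j$ with $b_j$ supported on $J_j$, and $F^\top a_i=u_i$ with $a_i$ supported on $I_i$. Then $a_i^\top Mb_j=\langle u_i,v_j\rangle$ for all $i,j$, so $AMB=W$. ∎
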